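# Learn to Price with No Regret: Optimism and Walrasian Equilibria in General Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platform that allocates bundles, posts prices, and observes noisy values of the allocated bundles. Its goal is to stay close to a Walrasian equilibrium in every round. Optimism achieves $\sqrt T$ regret in matching markets, and Jagadeesan et al. (2021) asked whether it extends to Walrasian equilibria in general. We settle this question for transferable utilities and finitely many bundles. A single optimistic algorithm, with one tuning parameter, is minimax optimal for every compact class of valuations that admit equilibria, up to an additive $\sqrt T$, logarithms, and a polynomial in the dimensions. The optimal rate need not be $\sqrt T$. For gross substitutes it is $T^{2/3}$. For polyhedral classes, the possible exponents above $1/2$ are exactly $2/3,\ 4/7,\ 8/15,\dots$

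## 1 Introduction

Online marketplaces for computing, freight and labor sell bundles to participants who learn their values only by use. Such a platform must find both an efficient allocation and prices at which the participants accept it. For one-to-one matching with transfers (Shapley and Shubik, 1971), this learning problem is well understood. Jagadeesan et al. (2021) measure distance from equilibrium by *Subset Instability*, and obtain $\tilde O(\sqrt T)$ regret by playing the equilibrium of optimistic utilities. In their Section 7 they ask whether this measure and their algorithms can be adapted to Walrasian equilibria in general.

To see the difficulty, consider a dealer who will buy or sell one unit at an unknown value $A$, and whose only counterparty finds either trade costly. The efficient allocation is to leave the dealer alone, and the only price that supports it is $A$. Learning $A$ therefore requires inefficient trades. Moreover, optimism values a purchase above $A$ and the cost of a sale below $A$. The optimistic dealer wants to trade at every price, so the optimistic market has no equilibrium to play.

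Our starting point is an idea of Min et al. (2022), developed for Markov matching markets. Their planner has no unbiased estimate of its reward, so they replace it by the *value of the matching program at optimistic utilities*. They split the regret into a planner's part and an agents' part, and show that one sum of bonuses controls both the overshoot of this surrogate and the instability.

In a general market the optimistic program has fractional solutions that cannot be played, and the bonus bound fails. We show that the overshoot itself still determines the regret. It bounds the error of the optimistic dual prices. Conversely, a fractional solution with large overshoot identifies a few nearly indistinguishable markets that no price can serve at once.

Our contributions are as follows.

- We give an optimistic algorithm and prove that, on every class, it nearly attains the optimal trade-off between welfare regret and instability (Corollary 4.4).
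- We classify all polyhedral classes. The minimax regret is $O(\log T)$, $\tilde\Theta(\sqrt T)$, or $\tilde\Theta(T^{2^k/(2^{k+1}-1)})$ for an explicit integer $k\ge1$. Every $k$ occurs (Theorems 5.2 and 5.3).
- For unrestricted valuations, we show that $\tilde O(\sqrt T)$ is attainable exactly when the allocation polytope is integral (Theorem 5.4). For gross substitutes the rate is $T^{2/3}$, and it is attained with polynomial dependence on the market size (Theorem 5.5).

## 2 Related Work

The closest results are the $\sqrt T$ bounds of Jagadeesan et al. (2021) and Min et al. (2022) for matching. Erginbas et al. (2023) treat additive values with capacities and item-level feedback, and our loss extends theirs. All three works concern integral polytopes. Areyan Viqueira et al. (2021) give PAC guarantees for combinatorial markets, where exploration is free. Guo et al. (2022) state a $\tilde O(\sqrt T)$ bound for exchange economies, which we revisit in Proposition 5.6.

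Kandasamy et al. (2020) obtain the rate $T^{2/3}$ for VCG payments, which are prescribed functions of unplayed allocations. Here *any* equilibrium price is acceptable, and this freedom produces the intermediate rates. Trade-offs between regret and estimation are studied by Simchi-Levi and Wang (2023), Xie et al. (2026) and arXiv:2612.06557. Exploring in inverse proportion to gaps goes back to Abe and Long (1999). Quadratic bonuses are also known; see arXiv:2612.09742 and its references.

Our classification is modeled on that of finite partial monitoring (Bartók et al., 2014), which has no exponent between $1/2$ and $2/3$. Lattimore (2022) found a game with exponent $4/7$ under Rustichini's regret, a precedent for our hierarchy. The same sequence of exponents arises in batched bandits (Perchet et al., 2016), where adaptivity is restricted. These results do not cover our problem, which has a continuum of prices and a loss that is convex in the unknown. Foster et al. (2023) bound the complexity of general equilibrium learning, with gaps between their upper and lower bounds.

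## 3 Preliminaries

### 3.1 Markets with Transferable Utilities

There are $n$ agents and $m$ goods with supply $b\in\mathbb R^m$. Each agent has a finite set of bundles in $\mathbb R^m$, where negative entries denote sales. An *arm* $a$ consists of an agent $i(a)$ and one of its bundles $S_a$. Let $\mathcal A_i$ be the arms of agent $i$, and let $\mathcal A=\bigcup_i\mathcal A_i$. An *allocation* $x$ contains one arm per agent and satisfies $\sum_{a\in x}S_a=b$. We assume that every arm lies in some allocation.

For a valuation $v\in\mathbb R^{\mathcal A}$, define the welfare and the gaps by
$$W(x;v)=\sum_{a\in x}v_a,\quad W^\star(v)=\max_xW(x;v),\quad g(x;v)=W^\star(v)-W(x;v),\quad \Delta_a(v)=\min_{x\ni a}g(x;v).$$
Allocations are the integer points of the polytope
$$P=\Big\{z\ge0:\ \sum_{a\in\mathcal A_i}z_a=1\ \ \forall i,\ \ \sum_az_aS_a=b\Big\}.$$
By linear programming duality,
$$\mathrm{LP}(v):=\max_{z\in P}\langle z,v\rangle=\min_{p\in\mathbb R^m}D(p;v),\qquad D(p;v):=p\cdot b+\sum_i\max_{a\in\mathcal A_i}(v_a-p\cdot S_a).$$
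Both $\mathrm{LP}$ and $D$ are nondecreasing and $n$-Lipschitz in $v$ for the sup norm.

**Definition 3.1 (Instability).** The instability of an outcome $(x,p)$ is $I(x,p;v)=D(p;v)-W(x;v)$. The outcome is a *Walrasian equilibrium* if $I(x,p;v)=0$.

Thus $I$ is the least total subsidy that makes every agent accept its bundle at prices $p$. It generalizes Subset Instability (Appendix B). An equilibrium exists exactly when $\mathrm{LP}(v)=W^\star(v)$ (Bikhchandani and Mamer, 1997).

### 3.2 The Learning Problem

**Assumption 3.2.** The unknown $v$ lies in a known compact class $\mathcal V\subseteq[-1,1]^{\mathcal A}$, every member of which has an equilibrium. Each member has the form $v_a=\langle\phi_a,\theta\rangle$, with known features $\phi_a\in\mathbb R^d$, $\|\phi_a\|_2\le1$, and $\|\theta\|_2\le\sqrt d$.

The feature condition always holds with $d=|\mathcal A|$.

**Feedback.** In round $t=1,\dots,T$, the platform chooses $(x_t,p_t)$. For each $a\in x_t$ it observes $Y_{t,a}$, which is $v_a$ plus independent standard Gaussian noise.

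**Regrets.** The *welfare regret* and the *regret* of an algorithm are
$$R^W(T)=\sup_{v\in\mathcal V}\mathbb E_v\sum_{t\le T}g(x_t;v),\qquad R(T)=\sup_{v\in\mathcal V}\mathbb E_v\sum_{t\le T}I(x_t,p_t;v).$$
The minimax regret $R^\star(T)$ is the infimum of $R(T)$ over all algorithms.

## 4 Method: Pricing the Optimistic Program

### 4.1 Decomposition into Allocations and Prices

Instability is the sum of two nonnegative terms:
$$I(x,p;v)=g(x;v)+\big[D(p;v)-W^\star(v)\big].\tag{1}$$
In particular, $R^W\le R$. If $\bar v\ge v$ and $p$ minimizes $D(\cdot\,;\bar v)$, then
$$D(p;v)-W^\star(v)\le\mathrm{LP}(\bar v)-W^\star(v).\tag{2}$$
This holds whether or not $\bar v$ has an equilibrium. The right side is the overshoot of the surrogate of Min et al. (2022).

With $\tau$ rounds and a welfare budget $\gamma$, arm $a$ can be tried about $\min\{\gamma/\Delta_a,\tau\}$ times. The next definition measures the overshoot that remains.

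**Definition 4.1 (Overshoot).** For $\gamma,\tau>0$, let
$$\mathcal C(v;\gamma,\tau)=\big\{v'\in\mathcal V:\ (v'_a-v_a)^2\le\Delta_a(v)/\gamma+1/\tau\ \ \forall a\big\}.$$
Its *envelope* $\bar v$ is its coordinatewise maximum. Define
$$\omega(\gamma,\tau)=\sup_{v\in\mathcal V}\big[\mathrm{LP}(\bar v)-W^\star(v)\big],\qquad\Psi(\gamma,T)=\sup_{0<\tau\le T}\tau\,\omega(\gamma,\tau).$$

### 4.2 The Algorithm

Let $L=\log(3T)$, $\beta=3\sqrt{ndL}$ and $\kappa=4\beta^2\gamma$.

> **Algorithm 1: Optimistic Allocation and Pricing (OAP).** Input: $\gamma\ge\sqrt T$. In round $t$:
>
> 1. Set $\Sigma_t=n\mathbf I_d+\sum_{s<t}\sum_{a\in x_s}\phi_a\phi_a^\top$ and $\hat\theta_t=\Sigma_t^{-1}\sum_{s<t}\sum_{a\in x_s}\phi_aY_{s,a}$.
> 2. Set $\hat v_{t,a}=\langle\phi_a,\hat\theta_t\rangle$ and $q_t(a)=\phi_a^\top\Sigma_t^{-1}\phi_a$.
> 3. Allocate $x_t\in\arg\max_x\sum_{a\in x}[\hat v_{t,a}+2\kappa q_t(a)]$.
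> 4. Let $\bar v_t$ be the envelope of $\mathcal C_t=\{v'\in\mathcal V:|v'_a-\hat v_{t,a}|\le\beta\sqrt{q_t(a)}\ \forall a\}$, or of $\mathcal V$ if $\mathcal C_t$ is empty.
> 5. Post $p_t\in\arg\min_pD(p;\bar v_t)$.

Steps 3–5 call optimization oracles, and we make no general claim about their running time.

### 4.3 Guarantees for Arbitrary Classes

Let $\Lambda=225\,nd^2L^2$ and $N=n+m$. The proofs are in Appendix C.

**Theorem 4.2 (Upper bound).** For every $\gamma\ge\sqrt T$, OAP satisfies
$$R^W(T)\le\Lambda\gamma,\qquad R(T)\le\Lambda\gamma+\Lambda L\,\Psi(\gamma,T).$$

**Theorem 4.3 (Lower bound).** Let $\gamma\ge\sqrt T$. Every algorithm with $R^W(T)\le\gamma/(2nN^2)$ satisfies
$$\Psi(\gamma,T)\le4n^2N^3R(T)+3n^3\sqrt T.$$

**Corollary 4.4 (Optimism is optimal on every class).** Suppose some algorithm has welfare regret $r^W$ and regret $r$ on $\mathcal V$. Then OAP with $\gamma=\max\{\sqrt T,\,2nN^2r^W\}$ satisfies
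$$R^W(T)\le2nN^2\Lambda\,(r^W+\sqrt T),\qquad R(T)\le6n^2N^3\Lambda L\,(r+\sqrt T).$$

The corollary follows by substituting Theorem 4.3 into Theorem 4.2 and using $r^W\le r$. Its factors depend only on $n,m,d$ and $\log T$.

## 5 Case Study: Markets with Polyhedral Valuations

### 5.1 Model Assumptions

A class is *polyhedral* if it is a finite union of polytopes. We attach a depth to each such class.

Consider tuples $\zeta=(v,(v^a)_{a\in\mathcal A})\in\mathcal V\times\mathcal V^{\mathcal A}$, consisting of a reference valuation and one alternative per arm. Define
$$\Delta_a(\zeta)=\Delta_a(v),\qquad s_a(\zeta)=\max_{c\in\mathcal A}|v^c_a-v_a|,\qquad\rho(\zeta)=\mathrm{LP}\big((\max\{v_a,v^a_a\})_a\big)-W^\star(v).$$
Choosing each $v^a$ to attain the envelope at $a$ shows that
$$\omega(\gamma,\tau)=\max\big\{\rho(\zeta):\ s_a(\zeta)^2\le\Delta_a(\zeta)/\gamma+1/\tau\ \ \forall a\big\}.\tag{3}$$
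The functions $\Delta_a,s_a,\rho$ are nonnegative, and each is a difference of maxima of finitely many linear forms. Hence the set of tuples is a finite union of polytopes, called *cells*, on each of which all these functions are linear.

**Definition 5.1 (Depth).** In a cell, set $U_{-1}=\emptyset$. Let $U_j$ consist of the vertices $u$ such that, for every arm $a$ with $s_a(u)>0$, some $w\in U_{j-1}$ has $\Delta_a(w)>0$. The *depth* of $\mathcal V$ is the least $k$ such that, in some cell, $U_k$ contains a vertex with $\rho>0$. It is $\infty$ if there is no such $k$.

The sets $U_j$ increase with $j$, by induction. Since $\rho\le n\max_as_a$, the function $\rho$ vanishes on $U_0$, so $k\ge1$. Informally, each level consists of perturbations visible only on arms that the previous level has made costly. Lemma 6.4 shows that $k$ does not depend on the choice of cells.

We call $\mathcal V$ *locally solvable* if every $v\in\mathcal V$ has a neighborhood in $\mathcal V$ whose members share an equilibrium.

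### 5.2 Theoretical Results

**Theorem 5.2 (Classification).** Let $\mathcal V$ be polyhedral with depth $k$. Constants may depend on the market and the class.

(a) Suppose $k<\infty$, and let $\alpha_k=2^k/(2^{k+1}-1)$. For large $T$ and $\sqrt T\le\gamma\le T^{\alpha_k}$, OAP has
$$R^W(T)=\tilde O(\gamma),\qquad R(T)=\tilde O\big(T\gamma^{-(1-2^{-k})}\big).$$
Every algorithm with $R^W(T)\le\gamma$ has $R(T)=\Omega(T\gamma^{-(1-2^{-k})})$. In particular, $R^\star(T)=\tilde\Theta(T^{\alpha_k})$.

(b) Suppose $k=\infty$. Then $R^\star(T)=O(\log T)$ if $\mathcal V$ is locally solvable, and $R^\star(T)=\tilde\Theta(\sqrt T)$ otherwise.

**Theorem 5.3 (Every depth occurs).** For each integer $k\ge1$ there is a market with $k$ goods and $2k$ agents, and a convex polytope $\mathcal V$ of depth $k$. Each agent trades one good and has a concave valuation.

The next result identifies the property of matching markets that yields $\sqrt T$ regret.

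**Theorem 5.4 (Integrality).** If $P$ is integral, every class has $R^\star(T)=\tilde O(n^3d^2\sqrt T)$. Otherwise, the class of all $v\in[-1,1]^{\mathcal A}$ that have an equilibrium is polyhedral of depth $1$, so $R^\star(T)=\tilde\Theta(T^{2/3})$.

**Theorem 5.5 (Gross substitutes).** Let $n\ge2$ and $m\ge3$, let the bundles be $\{0,1\}^m$, and let $b=\mathbf 1$. The class of monotone gross substitutes valuations with values in $[0,1]$, vanishing on the empty bundle, is polyhedral of depth $1$. Hence $R^\star(T)=\Omega(T^{2/3})$. Moreover, $R^\star(T)=\tilde O(n^{5/3}m^3T^{2/3})$.

For gross substitutes, any algorithm with the usual $\tilde O(\sqrt T)$ welfare regret therefore has regret $\tilde\Omega(T^{3/4})$. The two goals, which agree in matching markets, conflict here.

The obstruction also appears with budgets and divisible goods, which lie outside our model.

**Proposition 5.6 (Exchange economies; proof in Appendix E).** With three agents, two goods and linear utilities, every algorithm has worst-case expected loss at least $T^{2/3}/288$ under the loss $L^{\rm CE}_T$ of Guo et al. (2022).

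Their class includes linear utilities, so the $\tilde O(\sqrt T)$ bound stated there for $L^{\rm CE}_T$ cannot hold uniformly over it. We make no claim about their fair-division loss.

## 6 Proof Sketch

### 6.1 Proof Sketch of Theorem 4.2

The quadratic bonus spends about $\gamma$ units of welfare and obtains the accuracy in Definition 4.1.

**Lemma 6.1 (Quadratic bonus; proof in D.1).** With probability at least $1-1/T$, OAP satisfies $\sum_{t\le T}g(x_t;v)\le\Lambda\gamma-4n$, and $v\in\mathcal C_t\subseteq\mathcal C(v;\gamma,t/\Lambda)$ for all $t\le T$.

Inequality (2) then bounds the price error in round $t$ by $\omega(\gamma,t/\Lambda)$.

### 6.2 Proof Sketch of Theorem 4.3

Fix $v\in\mathcal V$ and $\gamma\ge\sqrt\tau$. Let $\bar v$ be the envelope of $\mathcal C(v;\gamma,\tau)$, and let $\rho=\mathrm{LP}(\bar v)-W^\star(v)$. The first lemma is the analogue of Lemma 6.2 of Min et al. (2022). It shows that only fractional solutions can overshoot by much.

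**Lemma 6.2 (Overshoot of allocations; proof in D.2).** Every allocation $y$ has $W(y;\bar v)\le W^\star(v)+2n^2/\sqrt\tau$.

**Lemma 6.3 (Witnesses; proof in D.3).** There are at most $N$ valuations in $\mathcal C(v;\gamma,\tau)$ such that every outcome has instability at least $\rho/n-3n^2/\sqrt\tau$ under one of them.

An algorithm with small welfare regret cannot distinguish these witnesses from $v$, so it must pay under one of them.

### 6.3 Proof Sketch of Theorem 5.2

Let $r_j=\gamma^{-(1-2^{-j})}$, so that $r_0=1$ and $r_j^2=r_{j-1}/\gamma$. Gaps of size $r_{j-1}$ hide perturbations of size $r_j$, and these create the gaps at the next level.

**Lemma 6.4 (Polyhedral overshoot; proof in D.4).** Let $\mathcal V$ be polyhedral with depth $k$, and let $\gamma\ge\max\{1,\sqrt\tau\}$. If $k<\infty$, then
$$r_k\lesssim\omega(\gamma,\tau)\lesssim r_k+\tau^{-1/2}.$$
If $k=\infty$, then $\omega(\gamma,\tau)\lesssim\tau^{-1/2}$.

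Balancing $\gamma$ against $Tr_k$ gives $\gamma=T^{\alpha_k}$. The lemma also lets us read off the depth from the decay of $\omega(\gamma,\gamma^2)$.

## 7 Conclusion

The overshoot of the optimistic allocation program characterizes the cost of learning a Walrasian equilibrium. It gives one algorithm for all classes and a complete list of exponents for polyhedral classes. We have not determined the sharp logarithmic factors or the sharp dependence on $n$, $m$ and $d$.

## A Notation

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the market and the class. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ also hide logarithms. In the upper bounds of Theorems 5.4 and 5.5, the constants are absolute.

When $\gamma\ge\sqrt\tau$, we have $\sqrt{\tau^{-1/2}/\gamma}\le\tau^{-1/2}$. This gives an implication that we use twice:
$$\mu\lesssim r_{j-1}+\tau^{-1/2}\quad\Longrightarrow\quad\sqrt{\mu/\gamma}+\tau^{-1/2}\lesssim r_j+\tau^{-1/2}.\tag{4}$$

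## B Relation to Subset Instability

Represent a two-sided matching market by one good $e_{ij}$ per pair, with zero supply. Agent $i$ has bundles $0$ and $e_{ij}$, the latter worth $u_{ij}$. Agent $j$ has bundles $0$ and $-e_{ij}$, the latter worth $u'_{ij}$. The prices of matched pairs are the transfers.

Let $\pi$ denote the agents' net utilities. Jagadeesan et al. (2021) show that Subset Instability is the least total of subsidies $\sigma\ge0$ such that $\pi+\sigma\ge0$ and
$$\pi_i+\sigma_i+\pi_j+\sigma_j\ge u_{ij}+u'_{ij}\quad\text{for all }i,j.$$
For a matched pair this constraint is automatic. For an unmatched pair it holds exactly when some $p_{ij}$ satisfies $u_{ij}-p_{ij}\le\pi_i+\sigma_i$ and $u'_{ij}+p_{ij}\le\pi_j+\sigma_j$. So Subset Instability is the minimum of $I$ over the prices of unmatched pairs.

## C Proofs of the Main Theorems

### C.1 Proof of Theorem 4.2

On the event of Lemma 6.1, we have $\bar v_t\ge v$, and (2) gives
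$$D(p_t;v)-W^\star(v)\le\omega(\gamma,t/\Lambda)\le(\Lambda/t)\,\Psi(\gamma,T).$$
These terms sum to at most $\Lambda L\,\Psi(\gamma,T)$.

On every event, $D(p_t;v)\le\mathrm{LP}(\bar v_t)+2n\le3n$, so $g\le I\le4n$. The failure event thus adds at most $4n$ to each expectation. Combining Lemma 6.1 with (1) proves both bounds. ∎

### C.2 Proof of Theorem 4.3

Fix $v\in\mathcal V$ and $0<\tau\le T$. Take the witnesses of Lemma 6.3, and set $h=\rho/n-3n^2/\sqrt\tau$ and $t_0=\lceil\tau/(2nN^2)\rceil\le T$. Since $\Delta_a(v)\le g(x_t;v)$ for $a\in x_t$, each witness $v'$ satisfies
$$\mathbb E_v\sum_{t<t_0}\sum_{a\in x_t}(v'_a-v_a)^2\le n\Big(\frac{R^W(T)}\gamma+\frac{t_0-1}\tau\Big)\le\frac1{N^2}.$$
If $h>0$, Lemma F.2 gives $R(T)\ge h\tau/(4nN^3)$. If $h\le0$, this inequality is trivial. Rearranging,
$$\tau\rho\le4n^2N^3R(T)+3n^3\sqrt T.$$
Take the supremum over $v$ and $\tau$. ∎

### C.3 Proof of Theorem 5.2

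**Finite depth.** Lemma 6.4 gives $Tr_k\lesssim\Psi(\gamma,T)\lesssim Tr_k+\sqrt T$ for all $\gamma\ge\sqrt T$. If $\gamma\le T^{\alpha_k}$, then $Tr_k\ge T^{\alpha_k}\ge\gamma$, so Theorem 4.2 gives the upper bound.

For the lower bound, apply Theorem 4.3 with $2nN^2\gamma$ in place of $\gamma$. This yields $Tr_k\lesssim R(T)+\sqrt T$. The last term is negligible for large $T$, because $Tr_k\ge T^{\alpha_k}$ and $\alpha_k>1/2$.

Finally, take $\gamma=T^{\alpha_k}$. An algorithm either has $R\ge R^W>\gamma$ or is subject to this lower bound. Hence $R^\star(T)\gtrsim T^{\alpha_k}$.

**Infinite depth.** Lemma 6.4 and Theorem 4.2 with $\gamma=\sqrt T$ give $R^\star(T)=\tilde O(\sqrt T)$.

Suppose $\mathcal V$ is locally solvable. By the Lebesgue number lemma, there is $\epsilon_0>0$ such that every subset of $\mathcal V$ with sup-norm diameter at most $\epsilon_0$ has a common equilibrium. Using $O(\log T)$ rounds at zero prices, estimate all arms within $\epsilon_0/2$, with probability at least $1-1/T$. Then play a common equilibrium of the valuations consistent with the estimates, or keep zero prices if there are none. Every round costs at most $4n$, so the regret is $O(\log T)$.

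Otherwise, some $v$ has no neighborhood with a common equilibrium. Let $u^1,\dots,u^M$ be the vertices of those constituent polytopes $Q$ of $\mathcal V$ that contain $v$. For $\epsilon\in[0,1]$, put
$$v^j_\epsilon=v+\epsilon(u^j-v),\qquad h(\epsilon)=\min_{x,p}\max_jI(x,p;v^j_\epsilon).$$
For fixed $x$, this is a feasible linear program with value at least zero, whose right-hand side is affine in $\epsilon$. So the minimum is attained, and $h$ is continuous and piecewise linear.

Suppose $h(\epsilon)=0$ for some $\epsilon>0$. Since $I$ is convex in the valuation, the sets $v+\epsilon(Q-v)$ then share an equilibrium. Their union is a neighborhood of $v$ in $\mathcal V$, a contradiction. Hence $h>0$ on $(0,1]$, and piecewise linearity gives $h(\epsilon)\gtrsim\epsilon$. Lemma F.2 with $t_0=T$ and $\epsilon=1/(2M\sqrt{nT})$ gives $R^\star(T)\gtrsim\sqrt T$. ∎

### C.4 Proof of Theorem 5.3

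**Construction.** The supply is zero. Every agent may hold the zero bundle, which is worth $0$. The parameters describe nested intervals:
$$0\le A_k\le\dots\le A_1=B_1\le\dots\le B_k\le\tfrac12,\qquad\delta_j:=B_j-A_j.$$

- Each good $j<k$ has a buyer, who values $e_j$ at $A_j$, and a seller, who values $-e_j$ at $-A_j-\delta_{j+1}$.
- Good $k$ has a dealer, who values $e_k$ at $A_k$ and $-e_k$ at $-B_k$, and a counterparty, who values both $e_k$ and $-e_k$ at $-1$.

The class is an affine image of a simplex. No trade, with prices $p_j=A_j$, is an equilibrium, so $W^\star=0$. The trading arms of good $j<k$ have gap $\delta_{j+1}$. Those of good $k$ have gaps in $[1/2,3/2]$. Let $\gamma\ge\max\{1,\sqrt\tau\}$.

**Lower bound on $\omega$.** Set $h=r_k/8$, $\delta_1=0$, and $\delta_j=r_{k+1-j}/8$ for $2\le j\le k$. Let $v$ have intervals $[\frac14-\delta_j,\frac14]$, and let $v'$ have intervals $[\frac14+h,\frac14+h+\delta_j]$.

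On the trading arms of good $j$, these valuations differ by at most $h+\delta_j\le r_{k+1-j}/4$. The square of this bound is $r_{k-j}/(16\gamma)$, which is at most the gap divided by $\gamma$. Hence $v'\in\mathcal C(v;\gamma,\tau)$.

Let the dealer buy and sell with weight $1/2$ each, and let nobody else trade. This point of $P$ has envelope value at least $(A'_k-B_k)/2=h/2$. So $\omega\ge r_k/16$.

**Upper bound on $\omega$.** Fix any $v$. Put $\delta_{k+1}=3/2$ and $w_j=\sqrt{\delta_{j+1}/\gamma}+\tau^{-1/2}$. Within $\mathcal C(v;\gamma,\tau)$, the arms of good $j$ differ from $v$ by at most $w_j$.

The program $\mathrm{LP}(\bar v)$ separates over goods. Good $j<k$ contributes at most
$$(2w_j-\delta_{j+1})^+\le1/\gamma+2\tau^{-1/2}\le3\tau^{-1/2}.$$
Let $v'$ maximize $A_k$ and let $v''$ minimize $B_k$ over $\mathcal C(v;\gamma,\tau)$. The dual price $B''_k$ shows that good $k$ contributes at most $h:=(A'_k-B''_k)^+$.

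Suppose $h>0$. By nesting, for every $j$,
$$0<h\le A'_j-B''_j\le2w_j-\delta''_j.$$
For $j\ge2$, the width $\delta_j$ is minus the sum of the two trading values of good $j-1$. Therefore
$$\delta''_j\ge\delta_j-2w_{j-1}\ge\delta_j/2-4\tau^{-1/2},$$
where we used $2\sqrt{\delta_j/\gamma}\le\delta_j/2+2/\gamma$. It follows that $\delta_j\le4w_j+8\tau^{-1/2}$ for $2\le j\le k$, and that $h\le2w_1$.

Downward induction with (4) gives $w_j\lesssim r_{k+1-j}+\tau^{-1/2}$. Hence $\omega\lesssim r_k+\tau^{-1/2}$. By Lemma 6.4, the depth is $k$. ∎

### C.5 Proof of Theorem 5.4

If $P$ is integral, Lemma 6.2 gives $\Psi(\sqrt T,T)\le2n^2\sqrt T$, and Theorem 4.2 applies.

Suppose $P$ is not integral. The class in question is the union, over allocations, of their normal cones intersected with the cube. So it is polyhedral. Since the graph of $P$ is connected, some edge joins an allocation $x$ to a fractional vertex $z$. Let $F$ be the union of their supports. The edge is exactly the set of points of $P$ supported in $F$.

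Let $v=0$ on $F$ and $v=-1/2$ elsewhere. Every vertex other than $x$ and $z$ has negative value, so $v\in\mathcal V$. Every arm outside $x$ has gap at least $1/2$.

The set $F\setminus x$ is nonempty because $z\ne x$. If it were a single arm $a$, the supply constraint would force $S_a$ to equal the bundle of agent $i(a)$ in $x$, which is impossible. So it contains distinct arms $a$ and $c$. Define
$$v^\pm=v\pm\epsilon\,(z_c\mathbf 1_a-z_a\mathbf 1_c).$$
Both $x$ and $z$ have value zero under $v^\pm$. For some $\epsilon_0\in(0,1/2]$ and all $\epsilon\le\epsilon_0$, the other vertices keep negative values, so $v^\pm\in\mathcal V$.

For $\gamma\ge1$, take $\epsilon=\epsilon_0/\sqrt\gamma$. Then $v^\pm\in\mathcal C(v;\gamma,\tau)$, and $\langle z,\bar v\rangle\ge2\epsilon z_az_c$. Thus $\omega\gtrsim\gamma^{-1/2}$, and the depth is $1$. ∎

### C.6 Proof of Theorem 5.5

Monotone gross substitutes markets have equilibria with nonnegative prices (Kelso and Crawford, 1982). These prices are at most $1$ when values lie in $[0,1]$. Gross substitutability is equivalent to M♮-concavity (Fujishige and Yang, 2003). The latter is an exchange axiom built from finitely many weak linear inequalities by conjunction and disjunction, so the class is polyhedral.

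**Depth.** Agent 1 is additive, with values $(\vartheta,\vartheta,\frac12-\vartheta)$ for goods $1,2,3$. Agent 2 has value $1$ for bundles containing good 1 or good 2, and value $0$ otherwise. Further goods are worthless, and further agents have zero valuations.

At $\vartheta=1/4$ we have $W^\star=3/2$. Agent 1's value depends on $\vartheta$ only when its bundle meets $\{1,2,3\}$ in a singleton, in $\{1,2\}$, or in $\{1,2,3\}$. All these arms have gap at least $1/4$.

Let $\gamma\ge1$ and $\epsilon=1/(4\sqrt\gamma)$. Moving $\vartheta$ to $1/4\pm\epsilon$ changes values by at most $2\epsilon$, so both valuations lie in $\mathcal C(v;\gamma,\tau)$. Give agent 1 the bundles $\{1,2,3\}$ and $\{3\}$, each with weight $1/2$. Give agent 2 the bundles $\{1\}$ and $\{2\}$, each with weight $1/2$ and with all further goods added. The envelope value is at least
$$\tfrac12(\tfrac34+\epsilon)+\tfrac12(\tfrac14+\epsilon)+1=W^\star+\epsilon.$$
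So the depth is $1$.

**Polynomial upper bound.** We minimize the dual by cutting planes, as in the noiseless setting (see Paes Leme and Wong, 2015). Suppose first that value queries are answered within $\eta\le1$.

Oki and Sakaue (2024, Theorem 3.1) prove the following for an M♮-concave set function on at most $m$ elements. Start from the empty set and take $m$ steps, each adding one element or nothing. The final suboptimality is at most the sum of the amounts by which the steps fall short of the best available step.

Thus, at prices $p$, we can use $O(nm^2)$ queries to find bundles $S_i$ whose surpluses are within $2m\eta$ of optimal. Define
$$\ell_p(p')=p'\cdot\mathbf 1+\sum_i\big(v_i(S_i)-p'\cdot S_i\big).$$
This affine function lies below $D$, has known slope, and satisfies $\ell_p(p)\ge D(p)-2nm\eta$.

Run the ellipsoid method on $[0,1]^m$. At a center $p$ in the cube, keep the half-space $\{\ell_p\le\ell_p(p)\}$, and stop if the slope is zero. At other centers, cut with a violated facet. Let $p^\star\in[0,1]^m$ minimize $D$. The cube $(1-\eta)p^\star+\eta[0,1]^m$ has volume $\eta^m$, and $D\le W^\star+nm\eta$ on it.

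Within $O(m^2\log(2m/\eta))$ steps, either the slope vanishes or a point $p'$ of this small cube is cut off. In both cases some center $p$ satisfies
$$D(p)\le\ell_p(p')+2nm\eta\le W^\star+3nm\eta.$$
Choose the center with the least estimated $\ell_p(p)$. This gives prices with error $O(nm\eta)$, and an estimate of $W^\star$ with the same accuracy.

The same procedure applies after some goods have been assigned, since the residual valuations are again monotone and M♮-concave. Assign the goods one at a time, each to the agent for whom the estimated best completion is largest. Each step loses $O(nm\eta)$ welfare. By (1), the final allocation and the original market's prices have instability $O(nm^2\eta)$. The number of queries is at most some $J=\tilde O(n^2m^5)$.

Answer each query by averaging $\lceil2\eta^{-2}\log(2JT)\rceil$ fresh observations at zero prices, and then commit to the outcome found. All answers are accurate with probability at least $1-1/T$. An exploration round costs at most $n$, and any round costs $O(nm)$. The regret is therefore
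$$\tilde O\big(n^3m^5\eta^{-2}+nm^2\eta T\big).$$
Take $\eta=n^{2/3}mT^{-1/3}$. If this exceeds $1$, zero prices already give the claimed bound. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 6.1

Write $Q_t(y)=\sum_{a\in y}q_t(a)$. Since $\Sigma_t\succeq n\mathbf I_d$, we have $Q_t(y)\le1$. Also
$$\det\Sigma_{t+1}\ge(1+Q_t(x_t))\det\Sigma_t,\qquad\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le d\log(1+T/d)\le dL.$$
Using $u\le2\log(1+u)$ on $[0,1]$, we get $\sum_{t\le T}Q_t(x_t)\le2dL$.

By Lemma F.1, with probability at least $1-1/T$, for all $t\le T$ and all $a$,
$$|\hat v_{t,a}-v_a|\le\beta\sqrt{q_t(a)}\le\kappa q_t(a)+\frac1{16\gamma}.$$
Work on this event, on which $v\in\mathcal C_t$. Comparing the objective of Step 3 at $x_t$ and at any allocation $y$ gives
$$g(x_t;v)+\kappa Q_t(y)\le g(y;v)+3\kappa Q_t(x_t)+\frac n{8\gamma}.\tag{5}$$
Take $y$ optimal and sum over $t$. Since $T\le\gamma^2$,
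$$\sum_{t\le T}g(x_t;v)\le6\kappa dL+\frac{n\gamma}8=\Big(216\,nd^2L^2+\frac n8\Big)\gamma\le\Lambda\gamma-4n.$$

Next take $y\ni a$ with $g(y;v)=\Delta_a(v)$. Average (5) over the rounds $s\le t$, use $q_t(a)\le Q_s(y)$, and divide by $\gamma$:
$$4\beta^2q_t(a)\le\frac{\Delta_a(v)}\gamma+\frac{216\,nd^2L^2}t+\frac n{8\gamma^2}\le\frac{\Delta_a(v)}\gamma+\frac\Lambda t.$$
Every $v'\in\mathcal C_t$ has $(v'_a-v_a)^2\le4\beta^2q_t(a)$, which proves the inclusion. ∎

### D.2 Proof of Lemma 6.2

Let $g=g(y;v)$. Each $a\in y$ has $\Delta_a(v)\le g$, so
$$W(y;\bar v)-W^\star(v)\le-g+n\sqrt{g/\gamma}+\frac n{\sqrt\tau}\le\frac{n^2}{4\gamma}+\frac n{\sqrt\tau}\le\frac{2n^2}{\sqrt\tau}.\qquad∎$$

### D.3 Proof of Lemma 6.3

Let $z$ be a vertex of $P$ attaining $\mathrm{LP}(\bar v)$. Since $P$ has $N$ equality constraints, $z$ has at most $N$ nonzero entries. For each $a$ in its support, choose $v^a\in\mathcal C(v;\gamma,\tau)$ with $v^a_a=\bar v_a$. These are the witnesses.

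Fix an outcome $(y,p)$. Let $\{a_1,\dots,a_n\}$ be an optimal allocation for $v$, and set $\pi_i=v_{a_i}-p\cdot S_{a_i}$. Both $z$ and this allocation use the supply $b$, so
$$\sum_az_a\big(\bar v_a-p\cdot S_a-\pi_{i(a)}\big)=\rho.$$
Since $\sum_az_a=n$, some $a$ in the support has $\bar v_a-p\cdot S_a\ge\pi_{i(a)}+\rho/n$.

The arms $a_j$ have zero gap, so $v^a_{a_j}\ge v_{a_j}-\tau^{-1/2}$. In $D(p;v^a)$, let agent $i(a)$ choose $a$ and let every other agent $j$ choose $a_j$. This gives
$$D(p;v^a)\ge W^\star(v)+\rho/n-n/\sqrt\tau.$$
By Lemma 6.2, $W(y;v^a)\le W^\star(v)+2n^2/\sqrt\tau$. Subtracting proves the claim. ∎

### D.4 Proof of Lemma 6.4

**Upper bound.** Let $\zeta$ be feasible in (3). Write it as a convex combination $\sum_u\lambda_uu$ of the vertices of a cell. Let $\mu_j=\max_{u\notin U_j}\lambda_u$, where an empty maximum is zero.

If $u\notin U_j$, there is an arm $a$ such that $s_a(u)>0$ and $\Delta_a$ vanishes on $U_{j-1}$. Linearity and nonnegativity give $\lambda_u\lesssim s_a(\zeta)$ and $\Delta_a(\zeta)\lesssim\mu_{j-1}$. Feasibility then yields
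$$\mu_j\lesssim\sqrt{\mu_{j-1}/\gamma}+\tau^{-1/2}.\tag{6}$$
Starting from $\mu_{-1}\le r_0$, induction with (4) gives $\mu_{j-1}\lesssim r_j+\tau^{-1/2}$. If $k<\infty$, then $\rho$ vanishes on $U_{k-1}$ in every cell, so
$$\rho(\zeta)\lesssim\mu_{k-1}\lesssim r_k+\tau^{-1/2}.$$
If $k=\infty$, choose $j$ with $U_j=U_{j-1}$. Then $\mu_j=\mu_{j-1}$, and (6) gives $\mu_j\lesssim1/\gamma+\tau^{-1/2}\lesssim\tau^{-1/2}$. Since $\rho$ vanishes on $U_j$, the same bound holds for $\rho(\zeta)$.

**Lower bound.** Let $k<\infty$, and take a cell attaining the depth. Its set $U_0$ is nonempty, since otherwise all $U_j$ would be empty. Let $\zeta_j$ be the barycenter of $U_j$. For a constant $0<\epsilon\le1/(k+1)$, set
$$\zeta=\Big(1-\epsilon\sum_{j=1}^kr_j\Big)\zeta_0+\epsilon\sum_{j=1}^kr_j\zeta_j.$$
The weight of $\zeta_j$ is at least $\epsilon r_j$ for every $0\le j\le k$.

Fix an arm $a$ with $s_a(\zeta)>0$, and let $j$ be the least index with $s_a(\zeta_j)>0$. Then $j\ge1$, and $\Delta_a(\zeta_{j-1})>0$ by the definition of $U_j$. Since the $r_j$ are nonincreasing, with constants independent of $\epsilon$,
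$$s_a(\zeta)^2\lesssim\epsilon^2r_j^2=\epsilon\cdot\frac{\epsilon r_{j-1}}\gamma\lesssim\epsilon\,\frac{\Delta_a(\zeta)}\gamma.$$
For a small enough constant $\epsilon$, the point $\zeta$ is therefore feasible in (3). Finally, $\rho(\zeta)\ge\epsilon r_k\rho(\zeta_k)\gtrsim r_k$. ∎

## E Exchange Economies: Proof of Proposition 5.6

In the model of Guo et al. (2022), each good has unit supply, bundles lie in $[0,1]^2$, and prices are $p=(\frac12+s,\frac12-s)$ with $|s|\le\frac12$. The platform observes each $u_i(x_i)$ with noise, which we take to be standard Gaussian. Let $M_i(p)$ be the best utility that agent $i$ can afford. The loss $L^{\rm CE}_T$ is the sum over rounds of $\sum_i(M_i(p)-u_i(x_i))^+$.

Give each agent the endowment $(\frac13,\frac13)$, so that every budget is $1/3$. For $0\le\epsilon\le1/4$, let the agents' utility coefficients be
$$(\tfrac12+\epsilon,\tfrac12-\epsilon),\qquad(\tfrac12,\tfrac14),\qquad(\tfrac14,\tfrac12).$$
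Write $\ell_\epsilon$ for the loss of one round. We claim that every outcome satisfies
$$|x_{11}-x_{12}|\le10\,\ell_0,\qquad\ell_0+\ell_\epsilon\ge\epsilon/9.\tag{7}$$
At $\epsilon=0$, total utility is at most $1-(x_{22}+x_{31})/4$.

**Case $|s|>1/6$.** The two agents who value the cheaper good at $1/2$ can each afford all of it. The third can afford its endowment. So $\sum_iM_i\ge5/4$ and $\ell_0\ge1/4$, which implies (7).

**Case $|s|\le1/6$.** At $\epsilon=0$, spending the whole budget on one good gives
$$M_1\ge\frac{1+2|s|}3,\qquad M_2\ge\frac{1-2s}3,\qquad M_3\ge\frac{1+2s}3.$$
Hence $\ell_0\ge2|s|/3+(x_{22}+x_{31})/4$. Since $u_2(x_2)\ge M_2-\ell_0$, we get $x_{21}\ge2/3-4\ell_0$, and so $x_{11}\le1/3+4\ell_0$. By symmetry, $x_{12}\le1/3+4\ell_0$. Agent 1's term gives $x_{11}+x_{12}\ge2/3-2\ell_0$. The first inequality in (7) follows.

Under parameter $\epsilon$, agent 1 receives utility at most $1/3+4\ell_0$. By buying good 1, it can obtain at least $(1+2\epsilon)(1/3-\ell_0)$. So $\ell_\epsilon\ge2\epsilon/3-6\ell_0$, which gives the second inequality.

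**Testing.** Set $\epsilon=T^{-1/3}/4$. We may assume $\mathbb E_0L^{\rm CE}_T\le T^{2/3}$. By (7), the KL divergence between the two histories is
$$\frac{\epsilon^2}2\,\mathbb E_0\sum_t(x_{t,11}-x_{t,12})^2\le5\epsilon^2T^{2/3}<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So in each round,
$$\mathbb P_0(\ell_0\ge\epsilon/18)+\mathbb P_\epsilon(\ell_\epsilon\ge\epsilon/18)\ge1/2.$$
One of the two economies therefore has expected loss at least $\epsilon T/72=T^{2/3}/288$. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Abbasi-Yadkori et al., 2011, Theorem 2).** With conditionally 1-subgaussian noise, with probability at least $1-\delta$, the ridge estimates satisfy, for all $t$,
$$\|\hat\theta_t-\theta\|_{\Sigma_t}\le\sqrt{\log(\det\Sigma_t/\det\Sigma_1)+2\log(1/\delta)}+\sqrt n\,\|\theta\|_2.$$

For $\delta=1/T$ and $t\le T$, the right side is at most $\sqrt{3dL}+\sqrt{nd}\le\beta$.

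**Lemma F.2 (Testing).** Let $v,v^1,\dots,v^M\in\mathcal V$, $h>0$ and $t_0\le T$. Suppose every outcome has instability at least $h$ under some $v^j$. Suppose also that, for every $j$,
$$\mathbb E_v\sum_{t<t_0}\sum_{a\in x_t}(v^j_a-v_a)^2\le1/M^2.$$
Then $R(T)\ge ht_0/(2M)$.

*Proof.* By the chain rule, the laws of the first $t_0$ outcomes under $v$ and $v^j$ have KL divergence at most $1/(2M^2)$. By Pinsker's inequality, their total variation distance is at most $1/(2M)$.

For each $t\le t_0$, the events $E_{t,j}=\{I(x_t,p_t;v^j)\ge h\}$ cover the sample space. Hence $\sum_j\mathbb P_v(E_{t,j})\ge1$, and so $\sum_j\mathbb P_{v^j}(E_{t,j})\ge1/2$. Summing over $t$ gives $MR(T)\ge ht_0/2$. ∎
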